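# Close Enough! How aligned must queries and keys be for RoPE to decay?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Positional Encodings (RoPE) make activations fall with distance when the query equals the key, but not when the two are independent Gaussian vectors. This has been read as evidence that decay needs perfect alignment. We ask how much alignment is really needed, and find a sharp threshold. Take a Gaussian query and key with correlation $\rho$, in a head with dimension $d$ and base $\theta$. For almost every frequency ratio $\theta^{2/d}$, all distant activations decay if one rotary plane has Shannon capacity above $2\ln\theta/d$, and the largest ones grow if its capacity is below this value. The critical correlation is close to $\sqrt{2\ln\theta/d}$. The reason is that RoPE's geometric frequencies form an optimal code for position: we compute their information rate for every ratio, and show that it meets Shannon's bound whenever the ratio is transcendental. Below the threshold, we determine the largest activation and the entropy of the attention to first order, at every temperature.

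## 1 Introduction

Su et al. (2024) motivated RoPE in part by the decay of attention with distance. Barbero et al. (2025) tested this by repeating one query and one key along a sequence. Equal vectors gave a decaying curve (their Figure 2a), while independent Gaussian vectors did not (their Figure 9). They concluded that decay requires the two vectors to be perfectly aligned.

The positional heads they measured lie between these extremes. After the intended rotation, the query and key have cosine similarity between $0.66$ and $0.91$ in their diagonal heads, and between $0.18$ and $0.45$ in their previous-token head (their Tables 3–5). So *how aligned is aligned enough?*

Averages do not settle this question. Any positive correlation reproduces the aligned curve in expectation, up to scale. A sharp softmax, however, responds to the largest activation in the context, and a long context gives the rotations many chances to line up by accident. We determine when these accidents win.

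**Contributions.**

- In Section 3, we compute the rate at which RoPE conveys position through an imperfectly aligned pair, for every frequency ratio.
- In Section 4, we show that this rate fixes a sharp alignment threshold for decay. For almost every ratio, no other choice of frequencies can locate a position with less alignment.
- In Section 5, we describe the attention below the threshold, including the independent case plotted by Barbero et al.

## 2 Background

We number the rotary planes from zero. Their frequencies are $g_j=\lambda^{-j}$ for $0\le j<d/2$, where
$$\lambda=\theta^{2/d},\qquad h=\ln\lambda=\frac{2\ln\theta}{d}.$$
The matrix $\mathbf R^t$ rotates plane $j$ by the angle $g_jt$. Distances $r$ are integers, and information is measured in nats.

### 2.1 Partially aligned queries and keys

**Definition 2.1.** A pair has *alignment* $\rho\in[0,1)$ if $\mathbf k=\rho\,\mathbf q+\sqrt{1-\rho^2}\,\boldsymbol\xi$, where $\mathbf q,\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent.

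View the $j$-th chunks as complex numbers $Q_j,K_j$, and write $\overline{Q_j}K_j=A_je^{i\Phi_j}$ with $A_j\ge0$. The activation at distance $r$ is
$$a(r)=\mathbf q^\top\mathbf R^{-r}\mathbf k=\sum_j A_j\cos(\Phi_j-g_jr).$$

Let $P_\beta$ be the law that keeps these amplitudes and draws the phases independently, with densities $e^{\beta A_j\cos\phi}/I_0(\beta A_j)$ relative to the uniform measure. Here $I_l$ denotes the modified Bessel function. The Gaussian density shows that the true law is $P_b$, with $b=\rho/(1-\rho^2)$. Define
$$\Lambda(\beta)=\mathbb E\ln I_0(\beta A_0),\qquad \Gamma(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta),\qquad C(\rho)=\Gamma(b).$$
The function $\Gamma$ is the mean Kullback–Leibler divergence of a phase from uniform. It increases strictly and continuously from $0$ to $\infty$. The number $C(\rho)$ is the *capacity of one plane*: the most that $(Q_j,e^{ix}K_j)$ can reveal about a random angle $x$.

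We fix $\lambda$ and $\rho$ and let the context length $N\le\theta$ grow, so that $d$ grows too. *With high probability* (w.h.p.) means with probability at least $1-N^{-c}$, for some $c>0$ and all large $N$, uniformly in $d$. A term is $o(\ln N)$ w.h.p. if, for each $\epsilon>0$, its size is at most $\epsilon\ln N$ w.h.p.

### 2.2 Related works

The closest work on decay is by Zilberman and Rosset (2026). They allow correlated queries and keys, and compute the mean and variance of the activation at a random, very large distance. Du et al. (2026) use Gaussian approximations over distances, and Wu et al. (2026) prove moment bounds on finite windows. These results describe a typical distance, whereas we need the extreme among $N$ dependent activations. Xu et al. (2024) constrain the base through the expected curve $\sum_j\cos g_jr$. Bruno et al. (2026) study critical softmax scaling when the keys vary randomly along the context.

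Geometric frequencies have been studied as error-correcting codes, in analog coding (Vaishampayan and Costa, 2003), and related codes appear in models of grid cells (Sreenivasan and Fiete, 2011). Aistleitner et al. (2023) show that large deviations of lacunary sums with integer frequencies depend on their arithmetic. We know of no earlier capacity theorem for a geometric sequence of frequencies.

Our Theorem 3.1 is a counterpart, for noisy phases, of the dimension formula for self-similar measures. Hochman (2014) proved that formula under a separation condition, Varjú (2019) proved it for transcendental Bernoulli convolutions, and OpenAI (2026) and Kittle and Kogler (2026) proved it in general. The strategy of accumulating gains from blocks of very different lengths belongs to this literature; see also Breuillard and Varjú (2019). Those results concern sums of independent digits. We need an inequality for independent measurements of one unknown, which we prove as Lemma A.1.

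In Section 5, the freezing transition has the form found by Derrida (1981), and the proof uses the planting idea of Achlioptas and Coja-Oghlan (2008).

## 3 How much position survives misalignment?

In this section, we treat RoPE as a channel whose input is a position. Extend the frequencies $g_j=\lambda^{-j}$ and the i.i.d. pairs $(A_j,\Phi_j)$, with law $P_\beta$, to all $j\in\mathbb Z$. If the key is rotated by $\mathbf R^t$, a finite set $B$ of planes observes
$$Y_B(t)=\big(A_j,\ \Phi_j+g_jt \bmod 2\pi\big)_{j\in B}.$$
When $\beta=b$, this is a sufficient statistic for $t$ in the corresponding query and key chunks. For an independent position $T_s\sim\mathcal N(0,\lambda^{2s})$, set
$$F_B(s)=I\big(T_s;Y_B(T_s)\big).$$

We want to know $F_{[0,n)}(n)$, the information that $n$ planes carry about a position within their longest wavelength. It has two ceilings. The first is $nh+O(1)$, because the planes resolve position only to constant precision. The second is $F_{[0,n)}(\infty)$, the information they would carry in an unlimited context. The latter is subadditive in $n$, since the planes are independent given the position. We may therefore define
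$$\Gamma_\lambda(\beta)=\lim_n\frac{F_{[0,n)}(\infty)}n=\inf_n\frac{F_{[0,n)}(\infty)}n,\qquad C_\lambda(\rho)=\Gamma_\lambda(b).$$

The next theorem says that nothing else limits the rate. Proofs for this section are in the Appendix (Section A.1).

**Theorem 3.1 (The information rate of RoPE).** *For every $\lambda>1$ and $\beta\ge0$,*
$$\lim_{n\to\infty}\frac{F_{[0,n)}(n)}n=\min\{h,\ \Gamma_\lambda(\beta)\}.$$

Equidistribution does not give this, because it can take far longer than $\lambda^n$ tokens to set in. Our proof needs no bound on how long it takes. If the rate were below both ceilings, every long block of planes would hold information about scales beyond its own wavelengths. Shifting such blocks brings unboundedly much of this information to a single scale. Together they then resolve the position so well that the rate must equal $h$.

The second ceiling is easy to estimate.

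**Proposition 3.2.** *If $\lambda$ is transcendental, then $\Gamma_\lambda=\Gamma$, and hence $C_\lambda=C$. If $\lambda$ is algebraic, and its primitive minimal polynomial over $\mathbb Z$ has constant term $\pm M$, then for $\rho>0$,*
$$0<C(\rho)-C_\lambda(\rho)\le 2\sum_{l\ge1}\min\Big\{(2b)^{2Ml},\ \frac{8b^2}{(Ml)^2}\Big\}.$$
*Moreover, $\ln(1+\rho^2)\le C(\rho)\le-\ln(1-\rho^2)$.*

An integer base always gives an algebraic ratio, and so loses some capacity. We will see that the loss is very small for common bases.

> **Summary of the Section:** *RoPE conveys position at the highest rate allowed by its resolution and by the exact integer relations among its frequencies. Approximate relations cost nothing to first order.*

## 4 When do activations decay?

Define the *critical alignment*
$$\rho_c=\inf\{\rho<1:\ C_\lambda(\rho)\ge h\},$$
with $\rho_c=1$ if the set is empty. For transcendental $\lambda$, it solves $C(\rho_c)=2\ln\theta/d$, and Proposition 3.2 gives
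$$\sqrt{1-\lambda^{-1}}\ \le\ \rho_c\ \le\ \sqrt{\lambda-1}.$$
Both bounds are asymptotic to $\sqrt{2\ln\theta/d}$ as $\lambda\to1$.

We compare the activations with $D(r)=\mathbf q^\top\mathbf q-\mathbf q^\top\mathbf R^{-r}\mathbf q\ge0$, the drop that a perfectly aligned pair would show. Proofs for this section are in the Appendix (Section A.2).

**Theorem 4.1 (The alignment threshold).** *Let $\lambda>1$.*

*(a) If $\rho<\rho_c$, there is $c>0$ such that, w.h.p.,*
$$\max_{0\le r\le N}a(r)\ge a(0)+c\ln N.$$

*(b) If $\rho>\rho_c$, set $\kappa=\rho-\rho_c\sqrt{(1-\rho^2)/(1-\rho_c^2)}>0$. Then, w.h.p.,*
$$a(r)\le a(0)-\kappa D(r)+o(\ln N)\qquad\text{simultaneously for all }|r|\le N,$$
*and $\sum_{|r|\le N}e^{b(a(r)-a(0))}=N^{o(1)}$.*

*(c) For all $\lambda$ outside a set of Hausdorff dimension zero and all $\rho>\rho_c$, there is $c>0$ with the following property. For all large $r_0$ and every $d$, with probability at least $1-r_0^{-c}$,*
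$$a(r)\le a(0)-c\ln|r|\qquad\text{whenever } r_0\le|r|\le\theta.$$

Above the threshold, the pair therefore decays wherever a perfectly aligned pair does, to first order. Below it, some distant token beats the aligned one by a growing margin. Parts (a) and (b) cover the ratios used in practice, for which Proposition 3.2 gives the following values.

| Configuration | $\theta$ | $d$ | Critical alignment |
|---|---|---|---|
| Gemma 7B | 10,000 | 256 | $0.263\le\rho_c\le0.274$ |
| Llama 3 8B | 500,000 | 128 | $0.430\le\rho_c\le0.478$ |

The same threshold governs positional heads. Barbero et al. make a head attend to an offset $r^*$ by using a rotated copy of the query as the key. An imperfectly learnt version has key $\mathbf R^{r^*}\mathbf k$, and its activation at distance $r$ is $a(r-r^*)$.

**Corollary 4.2 (Geometric frequencies are optimal).** *For almost every $\lambda$, the following holds as $N=\theta\to\infty$, with $r^*$ uniform on the integers in $[0,N]$.*

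- *If $\rho>\rho_c$, the largest activation lies within $r_0$ tokens of $r^*$ with probability at least $1-r_0^{-c}$, for some $c>0$ and all large $r_0$.*
- *If $\rho<\rho_c$, no rule can recover $r^*$ from $(\mathbf q,\mathbf R^{r^*}\mathbf k)$ to within $N^{o(1)}$ tokens with probability tending to one. This remains true for every other choice of the $d/2$ frequencies.*

> **Summary of the Section:** *Decay needs a correlation of about $\sqrt{2\ln\theta/d}$, which is far from perfect alignment. This is also the information-theoretic limit for locating a position.*

## 5 Below the threshold: Frozen attention

We now describe the head when the accidents win. Let $\beta_c$ solve $\Gamma(\beta_c)=h$. The proof of the following is in the Appendix (Section A.3).

**Theorem 5.1.** *Let $\lambda$ be transcendental and $\rho<\rho_c$. Then, w.h.p.,*
$$\max_{0\le r\le N}a(r)-a(0)=\Big(\frac{\Lambda'(\beta_c)-2\rho}{h}+o(1)\Big)\ln N.$$
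*For each $\beta>0$, the softmax of $(\beta a(r))_{0\le r\le N}$ has entropy*
$$\Big(\max\Big\{0,\ 1-\frac{\Gamma(\beta)}h\Big\}+o(1)\Big)\ln N\qquad\text{w.h.p.}$$

For $\rho=0$, this describes the curve in Figure 9 of Barbero et al. Its attention spreads over a fractional power of the context when $\beta<\beta_c$. Beyond $\beta_c$ it freezes onto an effective number $N^{o(1)}$ of tokens. The critical scale $\beta_c$ does not depend on $N$.

> **Summary of the Section:** *Below the threshold, the record activations grow at an explicit logarithmic rate, and the attention freezes at an explicit temperature.*

## 6 Conclusion

We showed that the decay of aligned pairs and the absence of decay for independent pairs are the two sides of a phase transition. It occurs where the capacity of a rotary plane equals the information the plane must supply, namely $\ln\lambda$. Over a context of length $\theta$, a generic geometric sequence of frequencies tolerates as much isotropic misalignment as any choice of frequencies can. Appendix B lists what we have not proved.

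## A Proofs

### A.1 How much position survives misalignment?

**Heat flow.** Let $p$ be a smooth positive density on a torus, depending on the observed amplitudes. Let $Y(t)$ consist of the amplitudes and a sample of $p$ translated by $tg$, where $g$ is the vector of frequencies. Write $\partial$ for the derivative along $g$.

For $T\sim\mathcal N(0,v)$, the density $p_v$ of the phases in $Y(T)$ satisfies $\frac{d}{dv}p_v=\frac12\partial^2p_v$. Define
$$J(v)=\mathbb E\int p_v(\partial\ln p_v)^2,\qquad H(v)=\mathbb E\int p_v(\partial^2\ln p_v)^2,$$
where the expectation is over the amplitudes. Integration by parts gives the classical identities of de Bruijn, McKean and Tweedie:
$$\frac{d}{dv}I(T;Y(T))=\frac{J(v)}2,\qquad J'(v)=-H(v),\qquad \mathbb E[T\mid Y(T)]=-v\,\partial\ln p_v.\tag{1}$$
In all our uses, $|\ln p|$ and each $|\partial^lp|/p$ are bounded by polynomials in the amplitudes. Such bounds survive convolution, and the amplitudes have all moments, so we may differentiate under the expectation.

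By the last identity, $vJ(v)$ is the fraction of the variance of $T$ explained by $Y(T)$. For the observation $Y_B$, we write $\varphi_B(s)=vJ_B(v)$ at $v=\lambda^{2s}$. It has four properties.

- **(P1)** We have $0\le\varphi_B\le1$ and $F_B(s)=h\int_{-\infty}^s\varphi_B$. Enlarging $B$ cannot decrease $\varphi_B$.
- **(P2)** For integers $u$, $\varphi_{B+u}(s+u)=\varphi_B(s)$.
- **(P3)** The mean squared error $\lambda^{2s}(1-\varphi_B(s))$ is non-decreasing in $s$. Indeed, for $s'<s$, write $T_s=T_{s'}+T'$ with independent terms. Revealing $T'$ can only help, and it reduces the problem to scale $s'$.
- **(P4)** $F_{[0,n)}(0)\le\frac12J_{[0,n)}(0)\le\frac12\beta^2\,\mathbb E[A_0^2]\sum_{j\ge0}g_j^2=O(1)$.

The main step is the following bound. It does not depend on the number of blocks, or on how little each one explains.

**Lemma A.1.** *Let $B$ be the union of finitely many disjoint finite sets $B_i$, and let $\epsilon\in(0,1]$. If $\varphi_B(s)\le1-\epsilon$ for all $s$, then $\sum_i\varphi_{B_i}(s)\le e^{15/\epsilon}$ for all $s$.*

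*Proof.* Put $J=\sum_iJ_{B_i}$, $H=\sum_iH_{B_i}$ and $\Sigma=\sup_v vJ(v)<\infty$. We may assume $\Sigma\ge1$.

Multiplying all frequencies by a constant only rescales $v$, so we may also assume $2J(2)\ge\Sigma/2$. By (1), $J$ is non-increasing and $\int_1^2H\le J(1)\le\Sigma$. Hence some $w\in[1,2]$ satisfies
$$\Sigma/4\le J(w)\le\Sigma,\qquad H(w)\le\Sigma.\tag{2}$$

Blur each block separately, by setting $\tilde Y(t)=(Y_{B_i}(t+U_i))_i$ with independent $U_i\sim\mathcal N(0,w)$. Given the amplitudes, the density of $\tilde Y(0)$ is the product of the blocks' densities $p_{i,w}$. We bound $\mathcal I=I(T;\tilde Y(T))$ from both sides, for $T$ centred Gaussian with variance $\Sigma^{-1/2}$.

*Upper bound.* The scores of the blocks are independent and centred, so $\tilde J(v)\le\tilde J(0)=J(w)\le\Sigma$. Also $v\tilde J(v)\le1-\epsilon$, because $\tilde Y$ is $Y_B$ with independent noise added. Thus
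$$\mathcal I\le\frac12\int_0^{\Sigma^{-1/2}}\min\Big\{\Sigma,\frac{1-\epsilon}v\Big\}\,dv\le\frac12+\frac{1-\epsilon}4\ln\Sigma.\tag{3}$$

*Lower bound.* For one block, write $p=p_{i,w}$, $\ell=\ln p$ and $f=\sqrt p$. Integration by parts gives
$$\int p(\partial\ell)^4=-3\int p(\partial\ell)^2\,\partial^2\ell.$$
By Cauchy–Schwarz, $\mathbb E\int p(\partial\ell)^4\le9H_{B_i}(w)$. Since $\partial f=\frac12f\,\partial\ell$ and $\partial^2f=f\big(\frac12\partial^2\ell+\frac14(\partial\ell)^2\big)$, we get
$$\mathbb E\|\partial f\|_2^2=\tfrac14J_{B_i}(w),\qquad \mathbb E\|\partial^2f\|_2^2\le\tfrac{25}{16}H_{B_i}(w).$$
Parseval's identity and $\cos x\le1-x^2/2+x^4/24$ now give
$$0\le\alpha_i(t):=\mathbb E\int f(y)f(y-tg)\,dy\le1-\frac{t^2}8J_{B_i}(w)+\frac{t^4}{15}H_{B_i}(w).$$
The Hellinger affinity between $\tilde Y(0)$ and $\tilde Y(t)$ is $\alpha(t)=\prod_i\alpha_i(t)\le1$. By (2), $\alpha(t)\le e^{-\Sigma t^2/64}$ for $|t|\le1/3$.

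Let $T'$ be an independent copy of $T$, and let $L(t)$ be the likelihood of the observation $\tilde Y(T)$ at parameter $t$. We use a standard bound (see Haussler and Opper, 1997):
$$\mathcal I\ \ge\ -\mathbb E\ln\mathbb E_{T'}\sqrt{L(T')/L(T)}\ \ge\ -\ln\mathbb E\,\alpha(T-T').$$
The first inequality says that the posterior has non-negative divergence from the prior reweighted by $\sqrt L$. The second is Jensen's.

A Gaussian integral on $|T-T'|\le1/3$, and Chebyshev's inequality on the complement, give
$$\mathbb E\,\alpha(T-T')\le(1+\Sigma^{1/2}/16)^{-1/2}+18\,\Sigma^{-1/2}\le22\,\Sigma^{-1/4}.$$
Hence $\mathcal I\ge\frac14\ln\Sigma-\ln22$. Comparing with (3) yields $\epsilon\ln\Sigma\le2+4\ln22<15$. ∎

**Proof of Theorem 3.1.** Let $\varphi_\infty=\sup_B\varphi_B$, which has period $1$ by (P2). By (P1), (P2), (P4) and monotone convergence,
$$\frac{F_{[0,n)}(n)}n=\frac hn\sum_{u=0}^{n-1}\int_0^1\varphi_{[-u,n-u)}(s)\,ds+O(1/n)\ \longrightarrow\ \iota:=h\int_0^1\varphi_\infty.\tag{4}$$
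Clearly $\iota\le\min\{h,\Gamma_\lambda(\beta)\}$. Suppose that $\iota$ is smaller than both terms.

We first use $\iota<h$. Property (P3) passes to $\varphi_\infty$, so $1-\varphi_\infty(s)\ge\lambda^{-2}(1-\varphi_\infty(s'))$ for $s'\in[s-1,s]$. Averaging over $s'$ gives $\varphi_\infty\le1-\epsilon$ everywhere, with $\epsilon=\lambda^{-2}(1-\iota/h)>0$. By Lemma A.1, every finite family of disjoint blocks satisfies
$$\sum_i\int_0^1\varphi_{B_i}\le e^{15/\epsilon}.\tag{5}$$

Next put $3\delta=(\Gamma_\lambda(\beta)-\iota)/h>0$, so that $\int_n^\infty\varphi_{[0,n)}=(3\delta+o(1))n$. Fix an integer $z\ge0$. Since $\varphi\le1$, we can choose a large $n$, and then a finite integer $z'$, such that
$$\sum_{u=n+z}^{z'}\int_u^{u+1}\varphi_{[0,n)}\ge\delta n.$$
Some residue class of $u$ modulo $n$ contributes at least $\delta$ to this sum. By (P2), the term with index $u$ equals $\int_0^1\varphi_{[-u,n-u)}$. The blocks $[-u,n-u)$ in one residue class are disjoint, and they lie in $(-\infty,-z)$.

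So for every $z$ there is a finite family of disjoint blocks to the left of $-z$ that contributes at least $\delta$ to (5). Repeat the construction, each time taking $-z$ below all the blocks already used. After more than $e^{15/\epsilon}/\delta$ rounds, this contradicts (5). ∎

**Proof of Proposition 3.2.** The heat flow multiplies the Fourier coefficient at $\nu\in\mathbb Z^n$ by $e^{-v(\nu\cdot g)^2/2}$. So $p_v$ converges uniformly to a density $p_\infty$ that keeps only the coefficients with $\nu\cdot g=0$, and
$$n\Gamma(\beta)-F_{[0,n)}(\infty)=\mathbb E\int p_\infty\ln p_\infty.\tag{6}$$
If $\lambda$ is transcendental, only $\nu=0$ survives and (6) vanishes.

Now let $\lambda$ be algebraic and $\beta=b>0$. The density $\psi$ of one phase has coefficients $\hat\psi(l)=I_l(bA)/I_0(bA)>0$. For large $n$, some $\nu\ne0$ survives, so (6) is positive. As $C_\lambda$ is an infimum over $n$, we get $C_\lambda<C$.

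For the upper bound, expand (6) by the chain rule, in increasing order of $j$. If $\sum_{i=0}^j\nu_i\lambda^{-i}=0$, then $\lambda$ is a root of an integer polynomial with constant term $\nu_j$. By Gauss's lemma, $M$ divides $\nu_j$. The law of phase $j$, given the amplitudes and the earlier phases, is therefore invariant under rotation by $2\pi/M$.

This law is also a mixture of translates of $\psi$, so it is a mixture of translates of the $M$-fold symmetrisation of $\psi$. By convexity and $\mathrm{KL}\le\chi^2$, its divergence from uniform is at most $2\sum_{l\ge1}\hat\psi(Ml)^2$.

The Bessel series gives $\hat\psi(l)\le(bA/2)^l/l!$, and $|\psi'|\le bA\psi$ gives $\hat\psi(l)\le bA/l$. Since $\mathbb EA^{2l}\le\mathbb E|Q_0|^{4l}=2^{2l}(2l)!$, we obtain
$$\mathbb E\hat\psi(l)^2\le\min\{(2b)^{2l},\ 8b^2/l^2\},$$
as required.

Finally, the chain rule gives $C(\rho)=I(Q_0;K_0)-I(|Q_0|;|K_0|)$, and $I(Q_0;K_0)=-\ln(1-\rho^2)$. In Mehler's expansion of the joint Gaussian density, the radial part has one term in each even degree $2l$, with coefficient $\rho^{2l}$. The density of $(|Q_0|,|K_0|)$ relative to the product of its marginals thus has second moment $\sum_{l\ge0}\rho^{4l}$. Jensen's inequality gives $0\le I(|Q_0|;|K_0|)\le-\ln(1-\rho^4)$, which proves both bounds on $C$. ∎

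### A.2 When do activations decay?

Put $n=\lceil\log_\lambda N\rceil\le d/2$ and $S_n(t)=\sum_{0\le j<n}A_j\cos(\Phi_j-g_jt)$. We use two routine facts.

**Truncation.** The function $S_n$ has Lipschitz constant at most $\sum_{j\ge0}A_j\lambda^{-j}$. For $|r|\le N$, the quantities $a(r)-a(0)$ and $S_n(r)-S_n(0)$ differ by at most $\sum_{j\ge n}A_j\lambda^{n-j}$. Both sums have a bounded exponential moment, so they are $o(n)$ w.h.p. We may therefore drop the planes $j\ge n$, and pass between real and integer distances. The same applies to $D$.

**Concentration.** Let $G$ be a function of $n$ i.i.d. variables $\omega_j$. Suppose that replacing $\omega_j$ by $\omega_j'$ changes $G$ by at most $V(\omega_j)+V(\omega_j')$, for a fixed $V$ with an exponential moment. Then $G=\mathbb EG+o(n)$ w.h.p. Indeed, the Doob martingale increments are bounded by $V(\omega_j)+\mathbb EV$. Their conditional moment generating functions are thus at most $e^{O(x^2)}$ near $x=0$, and Chernoff's bound applies. This covers all the suprema, log-sums and log-integrals below.

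**Proof of Theorem 4.1.** Restrict $\mathbf q$, $\boldsymbol\xi$ and $D$ to the first $n$ planes. Parametrise the alignment by $\gamma=\rho/\sqrt{1-\rho^2}$, let $\gamma_c$ correspond to $\rho_c$, and set
$$X_\gamma(t)=\langle\mathbf R^t\mathbf q-\mathbf q,\ \boldsymbol\xi\rangle-\gamma D(t).$$
This couples all alignments on one probability space. We have
$$S_n(t)-S_n(0)=\sqrt{1-\rho^2}\,X_\gamma(t),\qquad \|\mathbf R^t\mathbf q-\mathbf q\|^2=2D(t).$$

*Step 1: the rate as a function of $\gamma$.* Write $\iota(\gamma)=\min\{h,C_\lambda(\rho)\}$. Given $\mathbf q$, observing the rotated key amounts to observing $\gamma\mathbf R^T\mathbf q$ in standard Gaussian noise. The identity of Guo et al. (2005) states that the mutual information $\mathcal I_n(\gamma)$ in this channel satisfies
$$\mathcal I_n'(\gamma)=\gamma\,m_n(\gamma),\tag{7}$$
where $m_n(\gamma)\le2n$ is the least mean squared error in estimating $\mathbf R^T\mathbf q$. By Theorem 3.1, $\iota$ is continuous and non-decreasing, with $\iota(0)=0$. Hence $\gamma_c>0$, and $\iota(\gamma)=h$ exactly when $\gamma\ge\gamma_c$.

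We also have $\iota(\gamma)\to h$ as $\gamma\to\infty$. To see this, estimate $T_s$ by the observed phase of plane $j$, taken in $(-\pi,\pi]$ and divided by $g_j$. As $\gamma\to\infty$ we have $\Phi_j\to0$, so the limiting squared error is at most $4\,\mathbb E[T_s^2;\,|T_s|\ge\pi/g_j]$. This is arbitrarily small for large $j$. Thus $\varphi_\infty(s)\to1$ for each $s$, and (4) gives the claim.

*Step 2: part (b).* Let $\mu$ be the density of $T_n$. The likelihood ratio between positions $T_n+t$ and $T_n$ is $e^{b(S_n(t)-S_n(0))}=e^{\gamma X_\gamma(t)}$. Therefore
$$F_{[0,n)}(n)=-\mathbb E\ln\int\mu(T_n+t)\,e^{\gamma X_\gamma(t)}\,dt.$$
For $|t|\le2\lambda^n$, we have $\ln\mu(T_n+t)\ge-nh-\frac12(|T_n|\lambda^{-n}+2)^2-1$. Restricting the integral to the intervals $[r,r+1]$ with $|r|\le\lambda^n$, and using the Lipschitz bound, we obtain
$$0\le\mathbb E\ln\sum_{|r|\le\lambda^n}e^{\gamma X_\gamma(r)}\le nh-F_{[0,n)}(n)+O(1).$$
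For $\gamma\ge\gamma_c$, the right side is $o(n)$. Concentration gives the second claim of (b).

Applied at $\gamma_c$, the same bound gives $\max_{|r|\le N}X_{\gamma_c}(r)=o(n)$ w.h.p. The first claim follows, because
$$X_\gamma=X_{\gamma_c}-(\gamma-\gamma_c)D,\qquad \kappa=\sqrt{1-\rho^2}\,(\gamma-\gamma_c).$$

*Step 3: part (a).* Let $\gamma<\gamma_c$, and put $E_n=\mathbb E\sup_{|t|\le\lambda^n}X_\gamma(t)\ge0$. Suppose that $E_n=o(n)$ along a subsequence.

Use the position $T=T_{n-\sqrt n}$ in (7). By (P1), this changes the information by at most $h\sqrt n$. At any $\gamma'>\gamma$, let $\hat T$ maximise the likelihood over $[-\lambda^n/2,\lambda^n/2]$. With probability tending to one, $T$ lies in this interval. In that case $t=\hat T-T$ satisfies $|t|\le\lambda^n$ and $X_{\gamma'}(t)\ge0$, so
$$\|\mathbf R^{\hat T}\mathbf q-\mathbf R^T\mathbf q\|^2=2D(t)\le\frac{2X_\gamma(t)}{\gamma'-\gamma}.$$
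Otherwise the error is at most $4\|\mathbf q\|^2$, and $\mathbf q$ is independent of $T$. Hence $m_n(\gamma')\le2E_n/(\gamma'-\gamma)+o(n)=o(n)$ along the subsequence.

By (7) and dominated convergence, $\iota$ is constant on $[\gamma,\infty)$. This contradicts Step 1, since $\iota(\gamma)<h$. So $E_n\ge cn$ for some $c>0$ and all large $n$.

The law of $X_\gamma$ is invariant under $t\mapsto-t$, and $X_\gamma(0)=0$. The expected supremum over $[0,\lambda^n]$ is therefore at least $E_n/2$. Apply this with $n-1$ planes, noting that $\lambda^{n-1}\le N$. Concentration and truncation give (a).

*Step 4: part (c).* We use the theorem of Erdős and Kahane, in the form given by Shmerkin (2014, Proposition 2.2):

> For all $\lambda>1$ outside a set of Hausdorff dimension zero, there is an integer $l\ge2$ with the following property. For all large $n'$ and all $t\in[1,\lambda]$, at least $n'/l$ of the numbers $t,t\lambda,\dots,t\lambda^{n'-1}$ are at distance at least $1/l$ from the integers.

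For $N/2\le|r|\le N$, write $|r|/2\pi=t\lambda^{n'}$ with $t\in[1,\lambda)$. Then $n-O(1)\le n'<n$. So at least $n'/l$ of the first $n$ planes satisfy $1-\cos g_jr\ge1-\cos(2\pi/l)$.

Each plane has $|Q_j|^2<1/(2l)$ with probability at most $1/(4l)$. Thus w.h.p. at most $n/(2l)$ planes do. On this event,
$$D(r)=\sum_j|Q_j|^2(1-\cos g_jr)\ge c'n$$
for all such $r$, with $c'>0$ fixed. Apply (b), and sum the failure probabilities over those $N=\theta,\theta/2,\theta/4,\dots$ that are at least $r_0$. ∎

**Proof of Corollary 4.2.** Take $\lambda$ transcendental and outside the exceptional set of Theorem 4.1(c). That theorem gives the first claim.

For arbitrary frequencies, the planes are independent given $r^*$, so they carry at most $\frac d2C(\rho)=\frac{C(\rho)}h\ln N$ nats about it. By Fano's inequality, locating $r^*$ to within $N^{o(1)}$ tokens with probability tending to one needs $(1-o(1))\ln N$ nats. This is impossible when $C(\rho)<h$. ∎

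**The values in the table.** The lower bounds follow from $C_\lambda\le-\ln(1-\rho^2)$. The minimal polynomials are $x^{32}-10$ and $x^{64}-500000$, both irreducible by the Eisenstein–Dumas criterion at the prime $2$. At $\rho=0.274$ and $\rho=0.478$ respectively, $\ln(1+\rho^2)-h>4\cdot10^{-4}$, while Proposition 3.2 gives $C-C_\lambda<10^{-4}$.

### A.3 Frozen attention

**Proof of Theorem 5.1.** For an interval $W$, put $G(\beta,W)=\ln\int_We^{\beta S_n(t)}dt$, viewed as a function of the amplitudes and phases. We will show that its growth rate is
$$f(\beta)=\begin{cases}h+\Lambda(\beta),&\beta\le\beta_c,\\ \beta\Lambda'(\beta_c),&\beta\ge\beta_c.\end{cases}$$
This function is differentiable because $\Gamma(\beta_c)=h$.

*Step 1: changing the window.* Let $f_n(\beta)=\frac1n\mathbb E_{P_0}G(\beta,[0,\lambda^n])$. Under $P_0$, the process $S_n$ is stationary. If two intervals have comparable lengths, each is covered by boundedly many translates of the other. With concentration, this gives
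$$G(\beta,W)=nf_n(\beta)+o(n)\quad\text{w.h.p. under }P_0,\tag{8}$$
for any deterministic interval $W$ of length $\Theta(\lambda^n)$.

*Step 2: changing the law.* For $\beta'\le\beta_c$, let $\bar P_{\beta'}$ be the law of $Y_{[0,n)}(T_n)$ under $P_{\beta'}$. By Theorem 3.1 and Proposition 3.2,
$$\mathrm{KL}(\bar P_{\beta'}\,\|\,P_0)=n\Gamma(\beta')-F_{[0,n)}(n)=o(n).$$
An event with $P_0$-probability at most $e^{-cn}$ has $\bar P_{\beta'}$-probability at most $(\mathrm{KL}+\ln2)/(cn)$, which tends to zero. So (8) also holds in probability under $\bar P_{\beta'}$, for every $\beta$.

*Step 3: $f_n\to f$.* Jensen's inequality over the phases gives $f_n\le h+\Lambda$.

Let $\beta\le\beta_c$. The part of $\bar P_\beta$ coming from $|T_n|\le\lambda^n$ has mass above $1/2$. Its density $u$ relative to $P_0$ satisfies
$$u\le\lambda^{-n}\,e^{G(\beta,[-\lambda^n,\lambda^n])}\Big/\prod_{j<n}I_0(\beta A_j).$$
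The set $\{u<1/4\}$ carries mass at most $1/4$ of this part, so $\bar P_\beta(u\ge1/4)\ge1/4$. Step 2 and the law of large numbers for the amplitudes now give $f_n(\beta)\ge h+\Lambda(\beta)-o(1)$.

Let $\beta>\beta_c$. Convexity of $f_n$, and its convergence on $[0,\beta_c]$, give $\liminf f_n(\beta)\ge f(\beta)$. Conversely, $\beta^{-1}\ln\sum_re^{\beta S_n(r)}$ is non-increasing in $\beta$. With the Lipschitz bound, this gives $\limsup f_n(\beta)\le\beta f(\beta_c)/\beta_c=f(\beta)$.

*Step 4: the true law.* As $\rho<\rho_c$, we have $b<\beta_c$. Shifting the true phases by $g_jT_n$ produces the law $\bar P_b$, and turns the window $[0,N]$ into $[T_n,T_n+N]$.

The event $|T_n|\le N/4$ is independent of the true amplitudes and phases, and its probability is bounded below. On this event, the shifted window contains $[N/4,3N/4]$ and is contained in $[-N,2N]$. By Steps 2 and 3, $G(\beta,[0,N])/n\to f(\beta)$ in probability under the true law.

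Concentration upgrades this to a statement w.h.p. Also $S_n(0)=2\rho n+o(n)$ w.h.p. By truncation, for each $\beta>0$,
$$Z(\beta):=\ln\sum_{0\le r\le N}e^{\beta(a(r)-a(0))}=n\big(f(\beta)-2\rho\beta\big)+o(n)\quad\text{w.h.p.}$$

The maximum of $a(r)-a(0)$ is within $\beta^{-1}\ln(N+1)$ of $Z(\beta)/\beta$. Taking $\beta$ large proves the first claim, since $n=\ln N/h+O(1)$.

The entropy of the softmax is $Z(\beta)-\beta Z'(\beta)$. As $Z$ is convex and $f$ is differentiable, difference quotients give $Z'(\beta)=n(f'(\beta)-2\rho)+o(n)$ w.h.p. The second claim follows from $f-\beta f'=\max\{0,h-\Gamma\}$. ∎

## B Limitations

We study one isotropic Gaussian pair repeated along the sequence. Trained heads weight their frequencies unevenly, so the similarities quoted in Section 1 motivate the question without testing the threshold. We report no experiments.

Our results are first-order asymptotics at a fixed frequency ratio, for contexts no longer than $\theta$. We do not estimate finite-size corrections.

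Theorem 3.1 and Theorem 4.1(a, b) hold for every ratio, while Theorem 5.1 assumes a transcendental one. We cannot verify Theorem 4.1(c) for the two specific ratios in the table. By part (b), the only missing ingredient is uniform logarithmic decay for the perfectly aligned pair at those ratios.
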